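# The Optimal Privacy–Distortion Tradeoff for Statistic Maximal Leakage on Tabular Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Statistic maximal leakage (SML) measures how much a data release reveals about a known secret. Wang, Lin and Fanti compared two mechanisms for releasing a histogram with $d$ categories while hiding the fraction of one category. We characterize the least total variation distortion over *all* mechanisms. Our formula holds for every number of categories, precision level and privacy budget, up to a factor $\exp(O(\sqrt{\log d/d}))$. It is therefore always within a universal constant, and asymptotically exact as $d$ grows. For fixed $d$, we also find the exact leading constant at intermediate budgets. Both earlier mechanisms can be suboptimal by an unbounded factor.

**Index Terms.** Privacy, maximal leakage, privacy-utility tradeoffs, covering, random coding.

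## I. Introduction

A released dataset can expose aggregate facts that its owner wishes to hide, such as the share of records in a sensitive category. How much must the data be changed to protect such a fact? Wang, Lin and Fanti [1] posed this question under statistic maximal leakage, a measure that depends on the secret but not on a prior. In their tabular model, the data is a histogram with $d$ categories and precision $1/\tau$. The secret is one entry, so it takes $s=\tau+1$ values.

Their tradeoff theorem [1, Thm. 4] evaluates randomized response (RR) and a quantization mechanism (QM), and compares the two as $\tau\to\infty$. It gives no lower bound for other mechanisms. We study the least distortion $\Delta^*(L)$ of any mechanism with SML at most $\log L$, and obtain the following results.

- *Optimal tradeoff.* We determine $\Delta^*(L)$ up to a factor $\exp(O(\sqrt{\log d/d}))$, uniformly in $\tau$ and $L$ (Thm. 1). In particular, if $d,\tau\to\infty$ at any relative speed and $L/s\to\lambda<1$, then
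$$\Delta^*(L)\sim u_\lambda\big(\sqrt K-\sqrt{K-1}\big)^2,\qquad K=L^{1/(d-1)},$$
where $u_\lambda\in(0,1]$ solves $1-u+u\log u=\lambda$.
- *Few or many categories.* For fixed $d$ and $1\ll L\ll\tau$, we find the exact leading constant (Thm. 2). When categories are plentiful, we locate the tradeoff to within one unit of $L$ (Prop. 2).
- *Mechanism comparison.* For $d\ge3$ and $L\le s/2$, RR and QM lose a factor of order $L^{1/(d-1)}$. We also correct the distortion stated for QM in [1], and quantify the benefit of knowing the secret (Prop. 3).

## II. Related Work

Earlier work falls into *privacy mechanisms* and *coding and covering*.

### A. Privacy Mechanisms

*a) Dataset-level secrets.* The closest work is [1], whose model we adopt. Its authors later designed an SML mechanism for text [2]. Lin et al. [3] prove lower bounds for summary statistic privacy, which depends on a prior. We know of no earlier characterization of the optimal SML tradeoff.

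*b) Maximal leakage.* Optimal mechanisms for maximal leakage [4] have been studied under Hamming distortion [5] and structured costs [6]. Liao et al. [7] reduce hard distortion constraints to a fractional covering problem, a viewpoint we use in §IV. Pääkkönen [8] shows that uniform noise is optimal among scalar additive mechanisms, and the mechanism behind Thm. 2 is a multivariate analogue. Lower bounds for maximal leakage do not transfer to SML, which is a weaker constraint.

### B. Coding and Covering

Reznik [9] gives the high-rate $\ell_1$ covering radius of a simplex of fixed dimension, up to an unspecified covering coefficient. Related work treats exponential and Laplacian sources [10] and coverings of a simplex by smaller copies of itself [11]. We need estimates for total variation balls at every radius, where the faces of the simplex matter. Our converse uses the exponential kernel idea behind Shannon's lower bound, and a random coding union bound in the style of [12].

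## III. Notation and Problem Setting

Logarithms are natural. Constants are absolute unless a subscript indicates otherwise. For integers $d\ge2$ and $\tau\ge1$, put
$$n=d-1,\qquad s=\tau+1,\qquad \varepsilon_d=\sqrt{(\log d)/d}.$$
Let $\Sigma_m$ be the probability simplex in $\mathbb R^m$, with vertices $e_1,\dots,e_m$. Inputs and outputs lie in $\mathbf\Theta=\Sigma_d\cap(\mathbb Z/\tau)^d$. As in [1, Thm. 4], the feasible categories are known and the secret is $\theta_1$. The *slices*
$$\mathbf\Theta_j=\{\theta\in\mathbf\Theta:\theta_1=1-j/\tau\},\qquad 0\le j\le\tau,$$
are the level sets of the secret. Note that $\mathbf\Theta_0=\{e_1\}$.

By [1, Prop. 1], a mechanism $\mathcal M$ has SML $\log V_{\mathcal M}$, where
$$V_{\mathcal M}=\max_{\theta^0\in\mathbf\Theta_0,\dots,\theta^\tau\in\mathbf\Theta_\tau}\ \sum_y\max_j\mathcal M(y\mid\theta^j).$$
Hence, for any inputs $\theta^j$ with distinct secrets and any randomized decoder,
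$$\sum_j\mathbb P(\text{the decoder outputs }j\mid\theta^j)\le V_{\mathcal M}.\tag{1}$$

A channel has *envelope mass* at most $N$ if one measure of mass at most $N$ dominates all its output distributions. On finite alphabets, this says that its maximal leakage is at most $\log N$. Post-processing does not increase envelope mass.

### A. Utility

Write $D_{\rm TV}(x,y)=\sum_i(x_i-y_i)_+$. Following [1, Lemma 1], set
$$\Delta_{\mathcal M}=\max_\theta\mathbb E\,D_{\rm TV}(\theta,\mathcal M(\theta)),\qquad \Delta^*(L)=\min\{\Delta_{\mathcal M}:V_{\mathcal M}\le L\}.$$
The nontrivial budgets are $1\le L<s$. The next lemma lets us design mechanisms with real-valued outputs.

**Lemma 1.** There is a randomized map $y\mapsto\hat y$ from $\Sigma_d$ to $\mathbf\Theta$ that rounds each $\tau y_i$ to its floor or ceiling and satisfies $\mathbb E D_{\rm TV}(\theta,\hat y)=D_{\rm TV}(\theta,y)$ for every $\theta\in\mathbf\Theta$.

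(Proof in App. A.)

## IV. Covering the Simplex

We first find the envelope mass needed to approximate every distribution to a given accuracy. Let $\kappa(D)=4D/(1+D)^2$.

**Proposition 1.** Let $m\ge2$, $0<D<1$ and $p=(1-D)/(1+D)$.

(a) There is a channel on $\Sigma_m$ that moves every input by at most $(1+1/m)D$ in total variation and has envelope mass at most $C_0m^{11}\kappa(D)^{-(m-1)}$. Here $C_0\ge1$ is an absolute constant.

(b) There is a random $X\in\Sigma_m$, with at most $\max\{1,(m+1)p\}$ nonzero entries, such that for every $z\in[0,\infty)^m$,
$$\mathbb P\Big(\sum_i(X_i-z_i)_+\le D,\ \sum_i(z_i-X_i)_+\le D\Big)\le2e(m+1)^{3/2}\kappa(D)^{m-1}.$$

(Proof in App. B.) The two parts match up to a polynomial in $m$, uniformly in $D$. The channel adds asymmetric Laplace noise and clips at zero. The hard input is uniform on a random face with about $pm$ vertices.

Solving $\kappa(D)^{-n}=N$ for $D$ gives the decreasing function
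$$\delta(N)=\Big(\sqrt{N^{1/n}}-\sqrt{N^{1/n}-1}\Big)^2,\qquad N\ge1.$$

**Property 1.** Let $N,N',L\ge1$.

(i) $\frac14N^{-1/n}\le\delta(N)\le N^{-1/n}$.

(ii) $\delta(NN')\ge\delta(N)\delta(N')$, and $\delta(d^A)\ge e^{-O_A(\varepsilon_d)}$ for each $A>0$.

(iii) On $(0,1]$, the function $\rho(x)=x\,\delta(1+(L-1)x)$ is nondecreasing, and $\rho(x)/x$ is nonincreasing.

(Proof in App. A.)

## V. Mechanism Design for Tabular Data

### A. Setup

Fix $1\le L<s$. For $1\le j\le\tau$, define
$$N_j=1+(L-1)\frac j\tau,\qquad \rho_j=\frac j\tau\,\delta(N_j),\qquad \Phi(u)=\sum_{j=1}^\tau\min\Big\{1,\frac u{\rho_j}\Big\}.$$
The function $\Phi$ increases strictly from $0$ to $\tau$ on $[0,\rho_\tau]$. Let $F\in(0,\rho_\tau]$ be the solution of
$$\Phi(F)=s-L.\tag{2}$$
Informally, a covering channel distorts slice $j$ by $\rho_j$ at little cost in leakage. Releasing that slice unchanged with probability $a$ reduces its distortion to $(1-a)\rho_j$ and adds at most $a$ to $V_{\mathcal M}$. Equation (2) spends the budget so as to minimize the largest distortion.

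We also use a simpler quantity. For $1\le L\le s$, let $\psi(L)$ be the solution $u\in[0,1]$ of
$$\sum_{j=1}^\tau\min\{1,u\tau/j\}=s-L.$$

### B. Mechanism Definition

Set $\gamma=1+1/d$, $w=200d^3$ and $W=C_0d^{11}$. Let $u=\min\{\gamma F,\rho_\tau\}$ and $f_j=\min\{1,u/\rho_j\}$. The *scale* $x_j$ of slice $j\ge1$ is the smallest of $1,\gamma^{-1},\gamma^{-2},\dots$ that is at least $j/\tau$. A scale $x$ is *active* if $Lx>wW$.

The mechanism maps $e_1$ to itself. On $\theta\in\mathbf\Theta_j$ with $j\ge1$ and $x=x_j$, it proceeds as follows.

1. With probability $1-f_j$, release $\theta$.
2. Otherwise, if $x$ is inactive, release $e_1$.
3. Otherwise, write $\theta=(1-x)e_1+x\xi$ with $\xi\in\Sigma_d$. Pass $\xi$ through the channel of Prop. 1(a), with $m=d$ and $D=\delta(Lx/(wW))$, to obtain $\xi'$. Release $(1-x)e_1+x\xi'$, rounded by Lemma 1.

### C. Privacy-Utility Tradeoffs

**Theorem 1 (Optimal Tradeoff).** There is an absolute constant $C$ such that, for all $d\ge2$, $\tau\ge1$ and $1\le L<s$,
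$$e^{-C\varepsilon_d}F\le\Delta^*(L)\le e^{C\varepsilon_d}F.$$
The mechanism above achieves the upper bound.

(Proof in App. C.) The order $\varepsilon_d$ of the error cannot be reduced for this formula (App. D).

**Corollary 1.** (a) If $d,\tau\to\infty$ and $L/s\to\lambda\in[0,1)$, then $\Delta^*(L)=(1+o(1))\,u_\lambda\,\delta(L)$.

(b) For all $d,\tau$ and $1\le L\le s/2$, we have $\Delta^*(L)\asymp L^{-1/(d-1)}$, with absolute constants.

(Proof in App. D.) The next two results are more precise when $d$ is large or fixed.

**Proposition 2 (Many Categories).** Always $\Delta^*(L)\le\psi(L)$. If $L\le\tau$ and $\tau(1-\psi(L+1))\le d-1$, then also $\Delta^*(L)\ge\psi(L+1)$.

(Proof in App. D.)

**Theorem 2 (Fixed Number of Categories).** Fix $d\ge2$. If $L\to\infty$ and $L/\tau\to0$, then
$$\Delta^*(L)=(1+o(1))\,\frac{d-1}{d}\left[\binom{2d-2}{d-1}L\right]^{-1/(d-1)}.$$

(Proof in App. E.)

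We now compare with the mechanisms of [1]. RR releases either its input or a uniform element of $\mathbf\Theta$. QM groups the secret values into bins of length $I$, and releases a uniform element of the middle slice of the input's bin.

**Proposition 3 (Mechanism Comparison).**

(a) At SML $\log L$, we have $\Delta_{\rm RR}=(1-1/d)(s-L)/\tau$ and $\Delta_{\rm QM}\ge1-1/(d-1)$. For $d\ge3$ and $L\le s/2$, both are of order $L^{1/(d-1)}\Delta^*(L)$.

(b) Let $\tau\ge d$ and $1\le L<s$. As $d\to\infty$, the least distortion of a mechanism with *maximal leakage* at most $\log L$ is $(1+O(\varepsilon_d))\delta(L)$.

(Proof in App. F.) Thus, for $\tau\ge d$, the factor $u_\lambda$ in Corollary 1 is precisely the benefit of knowing the secret.

Part (a) corrects [1, Thm. 4] (arXiv version), which states
$$\Delta_{\rm QM}=\frac12+\frac{d\lfloor I/2\rfloor-\tau}{2\tau(d-1)}.$$
For fixed $I$ and $\tau\to\infty$, that expression tends to half of our lower bound. The correction can reverse the ranking: for $I=2$ and $d\ge3$, RR has limiting distortion below $1/2$, while QM has at least $1/2$. The order of the gap in (a) would be the same with the stated expression, which is at least $1/4$ for $d\ge3$.

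## VI. Numerical Evaluation

The Census Income experiment of [1] has $d=22{,}381$ and $\tau=48{,}842$. Props. 2 and 3, together with (7) below, give these values.

| SML budget | Optimal distortion | RR | QM |
|---|---|---|---|
| 6 bits | between 0.949 and 0.951 | 0.999 | above 0.9999 |
| 10 bits | between 0.802 and 0.803 | 0.979 | above 0.9999 |
| 12 bits | between 0.619 and 0.620 | 0.916 | above 0.9999 |

## VII. Conclusion and Discussion

We characterized the optimal SML tradeoff for hiding one entry of a histogram. Two questions remain.

*a) Constants in low dimension.* When $d$ is fixed and $L$ is bounded or proportional to $\tau$, our results in general determine the distortion only within a universal constant.

*b) Practical mechanisms.* The mechanisms behind Prop. 2 and Thm. 2 are elementary. The general mechanism selects its noise parameters by a pigeonhole argument, and its constants are large. A more explicit version would be useful.

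## Appendix A. Proofs of Lemma 1 and Property 1

*Proof of Lemma 1.* Let $T_i=\tau(y_1+\dots+y_i)$, and let $U$ be uniform on $[0,1)$. As in systematic sampling, put $\tau\hat y_i=\lfloor T_i+U\rfloor-\lfloor T_{i-1}+U\rfloor$. These integers sum to $\tau$. Each is the floor or ceiling of $\tau y_i$ and has mean $\tau y_i$. Since $\tau\theta_i$ is an integer, $t\mapsto|t-\tau\theta_i|$ is affine between that floor and ceiling. ∎

*Proof of Property 1.* Part (i) follows from $\delta(N)=(\sqrt K+\sqrt{K-1})^{-2}$ with $K=N^{1/n}$.

Write $\delta(N)=e^{-\omega((\log N)/n)}$, where $\omega(R)=2\operatorname{arccosh}e^{R/2}$. Then $\omega(0)=0$, and $\omega'(R)=(1-e^{-R})^{-1/2}$ is decreasing and at most $1+R^{-1/2}$. Hence $\omega$ is subadditive and $\omega(R)\le R+2\sqrt R$, which proves (ii).

For (iii), assume $L>1$ and put $N=1+(L-1)x$. Since $1-1/N\le n(1-N^{-1/n})$,
$$0\le-\frac{\mathrm d\log\delta(N)}{\mathrm d\log x}=\frac{1-1/N}{n\sqrt{1-N^{-1/n}}}\le\frac1{\sqrt n}\le1.\qquad∎$$

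## Appendix B. Proof of Prop. 1

### A. Part (a)

If $D>1-1/m$, always output the uniform distribution. Otherwise, fix $x\in\Sigma_m$ and let $A_i,B_i$ be independent standard exponentials. For $\alpha,\beta\ge0$, put
$$Y_i=(x_i+\alpha A_i-\beta B_i)_+,\qquad S_+=\sum_i(Y_i-x_i)_+,\qquad S_-=\sum_i(x_i-Y_i)_+.$$

*Choice of parameters.* We claim that for some $\alpha,\beta>0$ depending on $x$, the event
$$E=\{|S_+-D|\le D/m,\ |S_--D|\le D/m\}$$
has probability $\Omega(m^{-10})$.

Let $i_0$ index a smallest entry of $x$. Consider the event $E_0$ that
$$1\le A_{i_0}\le2,\quad B_{i_0}\le\frac1{3m^2},\qquad A_i\le m,\quad \frac1m\le B_i\le m\quad(i\ne i_0).$$
It has probability $\Omega(m^{-2})$. Fix a realization in $E_0$.

Since $S_+=\sum_i(\alpha A_i-\beta B_i)_+$, each $\beta\in[0,3m^2D]$ has a unique $\alpha(\beta)>0$ with $S_+=D$, and $\alpha(\beta)$ is continuous. The term $i_0$ shows that $\alpha(\beta)\le D+\beta B_{i_0}\le2D$.

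At $\beta=0$ we have $S_-=0$. At $\beta=3m^2D$ we have $\alpha A_i-\beta B_i\le-D$ for $i\ne i_0$, so
$$S_-\ge\sum_{i\ne i_0}\min\{x_i,D\}\ge\min\{1-1/m,D\}=D.$$
Some pair $(\alpha,\beta)$ therefore gives $S_+=S_-=D$.

Round both parameters up to positive multiples of $D/(2m^3)$. This changes $S_\pm$ by at most $D/m$, because all $A_i,B_i\le m$. There are at most $24m^8$ rounded pairs, so the claim follows by pigeonhole.

*The channel.* Draw $Y$ conditioned on $E$, and output $Y/\|Y\|_1$. Scaling $Y$ down cannot increase $S_+$, and scaling it up cannot increase $S_-$. So the output is within $\max\{S_+,S_-\}\le(1+1/m)D$ of $x$.

*The envelope.* On each coordinate, take as reference measure a unit atom at $0$ plus Lebesgue measure on $(0,\infty)$. Put $q=\alpha/(\alpha+\beta)$ and $\sigma=1/\alpha+1/\beta$. At a point with $k$ nonzero entries, the unconditioned density of $Y$ is
$$\frac{\beta^{m-k}}{(\alpha+\beta)^m}e^{-S_+/\alpha-S_-/\beta}=(1-q)^m(q\sigma)^ke^{-S_+/\alpha-S_-/\beta}.$$
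On $E$, the exponent is at most $-\sigma(1-1/m)D$. We have $t^ke^{-t}\le k!$ and $(1-1/m)^{-k}\le4$. Hence the conditioned density is at most
$$O(m^{10})\,k!\max_{0\le q\le1}(1-q)^m(q/D)^k,$$
which does not depend on $x$.

The conditioned density is supported on the shell $|\|y\|_1-1|\le2D/m$. The part of this shell with $k$ nonzero entries has measure
$$\binom mk\frac{(1+2D/m)^k-(1-2D/m)^k}{k!}\le\binom mk\frac{4e^2D}{k!}.$$
Summing over $k$ and using $\binom mk(q/D)^k\le(1+q/D)^m$, the envelope mass is at most
$$O(m^{11})\,D\max_q\big[(1-q)(1+q/D)\big]^m=O(m^{11})\,D\,\kappa(D)^{-m}.$$
Finally, $D\le\kappa(D)$. ∎

### B. Part (b)

Note that $\kappa(D)=1-p^2$. Let $k=\lfloor(m+1)p\rfloor$. This is a mode of the binomial distribution, so
$$b:=\binom mkp^k(1-p)^{m-k}\ge\frac1{m+1}.$$
If $k=0$, the asserted bound exceeds $1$, and any vertex will do. Otherwise, choose a uniform $k$-subset of coordinates, and let $X$ be uniform on the corresponding face. Let $P$ be the probability in the statement.

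Put $a=k/(1-p)$ and $c=pa$, so that $(a+c)D=k$. Let $\nu$ be Lebesgue measure on $(0,\infty)$ plus an atom of mass $1/c$ at $0$. For each $z_i\ge0$,
$$\int e^{-a(v-z_i)_+-c(z_i-v)_+}\,\nu(\mathrm dv)=\frac1a+\frac1c.$$
Take the product over $i$, and restrict the integral to points $tx$ with $t\ge1$, where $x\in\Sigma_m$ has $k$ nonzero entries and satisfies both inequalities in the statement. There the integrand is at least $e^{-k-a(t-1)}$. On each support, Lebesgue measure is $t^{k-1}\mathrm dt/(k-1)!$ times the uniform distribution on the face. Therefore
$$\Big(\frac1a+\frac1c\Big)^m\ge P\binom mk\frac{c^{k-m}e^{-k}}{a\,(k-1)!}.$$
Rearranging and using $k!\,e^k/k^k\le e\sqrt k$ gives
$$P\le\frac{k!\,e^k}{k^k}\cdot\frac{(1-p^2)^m}{(1-p)\,b}\le2e(m+1)^{3/2}(1-p^2)^{m-1}.\qquad∎$$

## Appendix C. Proof of Thm. 1

We begin with two lemmas. The first converts errors in leakage into errors in distortion.

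**Lemma 2.** If $0<\varepsilon\le1$, $u\ge0$ and $(1+\varepsilon)u\le\rho_\tau$, then $\Phi((1+\varepsilon)u)\ge(1+\varepsilon^2/20)\Phi(u)$.

*Proof.* Let $k$ count the indices with $\rho_j<(1+\varepsilon/2)u$, and put $S=\sum_{j>k}u/\rho_j$. Then $\Phi(u)\le k+S$, and the increase of $\Phi$ is at least $\varepsilon S/2$.

If $k\ge1$, Property 1(iii) gives $k/\tau\le\rho_k/\rho_\tau<(1+\varepsilon/2)/(1+\varepsilon)$. So at least $\varepsilon k/3$ indices lie in $(k,\min\{2k,\tau\}]$. Each has $\rho_j\le2\rho_k\le3u$. Thus $S\ge\varepsilon k/9$, which also holds for $k=0$. It follows that $\Phi(u)\le10S/\varepsilon$. ∎

Write $h=\tau D_{\rm TV}$, which is integer-valued on $\mathbf\Theta$. Define the *star points*
$$v(j,c)=(1-j/\tau)e_1+(j/\tau)e_c,\qquad 2\le c\le d.$$

**Lemma 3.** Assign distinct categories $c_j\ge2$ to a set of indices $j\ge1$. On $y\in\mathbf\Theta_k$, let the *star decoder* output $j$ with probability $\tau y_{c_j}/\max\{j,k\}$, and output $0$ otherwise. It outputs $j$ with probability at least $1-h(v(j,c_j),y)/j$.

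*Proof.* The probabilities sum to at most $1$, since $\sum_j\tau y_{c_j}\le k$. Coordinate $c_j$ gives $h\ge j-\tau y_{c_j}$. The coordinates outside $\{1,c_j\}$ give $h\ge k-\tau y_{c_j}$. So the probability is at least $1-h/\max\{j,k\}$. ∎

### A. Upper Bound

*Distortion.* Put $M_j=\max\{1,Lx_j/(wW)\}$. Steps 2 and 3 have expected distortion at most $\gamma x_j\delta(M_j)$. Since $N_j\le2wWM_j$, Property 1(ii) gives $\delta(M_j)\le\delta(N_j)/\delta(2wW)$. Also $x_j\le\gamma j/\tau$. The distortion on slice $j$ is therefore at most
$$\frac{\gamma^2f_j\rho_j}{\delta(2wW)}\le\frac{\gamma^3F}{\delta(2wW)}\le e^{O(\varepsilon_d)}F.$$

*Privacy.* At scale $x$, step 3 has envelope mass at most $Lx/w$. For each active scale that occurs, let $j(x)$ be the smallest index with that scale. Since $f_j$ is nonincreasing,
$$V_{\mathcal M}\le1+\sum_{j=1}^\tau(1-f_j)+\frac1w\sum_xLx\,f_{j(x)}=s-\Phi(u)+\frac1w\sum_xLx\,f_{j(x)}.$$
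The initial $1$ accounts for the output $e_1$.

Suppose $u=\rho_\tau$, so that $\Phi(u)=\tau$. If no scale is active, then $V_{\mathcal M}\le1$. Otherwise $L\ge2$, and $V_{\mathcal M}\le1+L(d+1)/w\le L$.

Suppose instead that $u=\gamma F$. For $j=j(x)$ we have $Lx\le2\gamma j\le3j$, and hence
$$Lx\,f_j\le6\sum_{j/2<i\le j}f_i.$$
Each $i$ occurs here for at most $d+1$ scales, because $\gamma^d\ge2$. Also $6(d+1)/w\le1/(21d^2)$. By Lemma 2,
$$s-V_{\mathcal M}\ge\Big(1-\frac1{21d^2}\Big)\Big(1+\frac1{20d^2}\Big)\Phi(F)\ge s-L.$$

### B. Lower Bound for Large $d$

Throughout this part, $d$ exceeds a sufficiently large absolute constant $d_0$. Fix a mechanism with $V_{\mathcal M}\le L$ and distortion $\Delta$. We apply (1) to a random code with at most one word in each slice.

*1) A rounding estimate.* Let $j\ge d$ and $1\le N\le2j$. Put $D=\delta(d^{20}N)$ and $p=(1-D)/(1+D)$. We claim that
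$$jD-\max\{1,dp\}\ge\zeta j\,\delta(N),\qquad\text{where }\zeta=1-C_1\varepsilon_d,\tag{3}$$
for an absolute constant $C_1\ge1$.

Property 1(ii) gives $D\ge(1-O(\varepsilon_d))\delta(N)$. If $j\le d^4$, then $\delta(N)=\Omega(1)$ and
$$p^2=1-(d^{20}N)^{-1/n}=O(\varepsilon_d^2).$$
If $j>d^4$, then $j\delta(N)\ge j/(4\sqrt{2j})\ge d^2/6$. In both cases $\max\{1,dp\}=O(\varepsilon_d)\,j\delta(N)$, which proves (3).

We may assume $1/2\le\zeta\le1-1/d$. For $1\le j\le\tau$, set $R_j=\zeta\tau\rho_j$. Then $R_j$ is nondecreasing, $R_j/j$ is nonincreasing, and
$$1/16\le R_j\le\zeta j,\qquad Lj/\tau\le N_j\le2j.$$

*2) A distribution on each large slice.* Let $d\le j\le\tau$. Take $X$ from Prop. 1(b), with $m=n$ and $D=\delta(d^{20}N_j)$. Round $jX$ to integers with sum $j$, as in Lemma 1. Use these as the counts in categories $2,\dots,d$ of a point $\theta\in\mathbf\Theta_j$. Rounding moves the point by at most $\max\{1,dp\}$ in the metric $h$.

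Fix $y\in\mathbf\Theta$. By (3), the event $h(\theta,y)<R_j$ implies the event of Prop. 1(b) with $z=(\tau/j)(y_2,\dots,y_d)$. Its probability is thus at most
$$2ed^{3/2}(d^{20}N_j)^{-1+1/n}\le\frac{d^{-8}}{N_j\delta(N_j)}\le4d^{-8}.$$

Call $v(i,c)$ a *small* star point if $0\le i\le\min\{n,\tau\}$. There are at most $d^2$ of these. Condition $\theta$ on being at distance at least $R_j$ from all of them, an event of probability at least $1/2$. The resulting distribution $\pi_j$ satisfies
$$\pi_j\{\theta:h(\theta,y)<R_j\}\le\frac{d^{-7}}{N_j\delta(N_j)}\qquad\text{for all }y\in\mathbf\Theta.\tag{4}$$

*3) The code and decoder.* Let $\theta^0=e_1$. For $1\le j\le\min\{n,\tau\}$, let $\theta^j=v(j,c_j)$, where $j\mapsto c_j$ is a uniform random injection into $\{2,\dots,d\}$. Include each index $d\le j\le\tau$ with probability
$$q=\min\{1,d^2L/\tau\},$$
and draw its word from $\pi_j$. All these choices are independent.

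An included index $j\ge d$ *claims* $y$ if $h(\theta^j,y)<R_j$. The decoder outputs a claimant whose word is nearest to $y$. If there is none, it runs the star decoder. By construction, no small star point is ever claimed.

Fix $y\in\mathbf\Theta_k$. Since $qi/N_i\le d^2$, inequality (4) gives
$$\mathbb P(i\text{ claims }y)\le d^{-5}/R_i.\tag{5}$$
Every claimant belongs to $J_y=\{d\le i\le\tau:|i-k|<R_i\}$. This set lies in $(k/2,dk)$, because $R_i\le\zeta i$. Its radii therefore differ by a factor of at most $2d$. If $R$ is the largest of them, then
$$\mathbb P(y\text{ is claimed})\le(2R+1)\frac{2d^{-4}}R\le36d^{-4}\le d^{-3}.\tag{6}$$

*4) Decoding errors.* Condition on the inclusion of $j$, on its word $\theta^j$, and on the output $y\sim\mathcal M(\cdot\mid\theta^j)$. The choices at the other indices $i\ge d$ keep their original distribution. Put $r=h(\theta^j,y)$. If $r=0$, the decoder is correct. Suppose $r\ge1$.

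- Let $j\ge d$ and $r<R_j$. Then $j\in J_y$, and an error requires another claimant $i$ with $|i-k|\le r$. By (5), this has probability at most $3r\cdot2d^{-4}/R_j\le r/R_j$.
- Let $1\le j\le n$. By Lemma 3 and (6), the error probability is at most $r/j+d^{-3}\le r/(\zeta j)\le r/R_j$.
- Let $j=0$. Then $r=k$, and each $\tau y_{c_i}$ has mean $k/n$. The error probability is at most
$$\frac1n\sum_{i=1}^{\min\{n,\tau\}}\min\{1,r/i\}+d^{-3}\le\frac2n\sum_{i=1}^\tau\min\{1,r/R_i\}.$$

Put $u=\Delta/\zeta$. Since $\mathbb Er\le\tau\Delta$, Jensen's inequality bounds the average error by $\min\{1,u/\rho_j\}$ for $j\ge1$, and by $2\Phi(u)/n$ for $j=0$.

*5) Conclusion.* Suppose $(1+\varepsilon_d)u\le F$. Lemma 2 gives
$$(1+\varepsilon_d^2/20)\,\Phi(u)\le s-L\le\tau.$$
If $q=1$, averaging (1) over the code gives $0<s-L\le(1+2/n)\Phi(u)$. This is impossible for large $d$.

If $q<1$, then $n<\tau/d$. Counting only the indices $j\ge d$ in (1) gives
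$$L\ge q\,(\tau-\Phi(u)-n)\ge d^2L\Big(\frac{\varepsilon_d^2}{21}-\frac1d\Big)>L,$$
again a contradiction. Hence $\Delta\ge\zeta F/(1+\varepsilon_d)$.

### C. Lower Bound for Bounded $d$

Only finitely many $d$ remain, so it suffices to prove $\Delta=\Omega_d(F)$. Put $t=\min\{\tau,\lceil2L\rceil-1\}$, $\ell_0=1$, and
$$\ell_j=\max\{1,\lfloor(j/(2n))^{1-1/n}\rfloor\},\qquad 1\le j\le t.$$
We choose count vectors $a^0,\dots,a^t$, each with total $t$. The vector $a^j$ has $j$ records outside category 1, and $\frac12\|a^i-a^j\|_1\ge\ell_j$ for all $i<j$.

The choice is greedy. If $\ell_j=1$, any vector works. Otherwise put $\ell=\ell_j$. Let the counts in categories $3,\dots,d$ be multiples of $2\ell$ not exceeding $j/n$, and put the remainder in category 2. This gives at least $(j/(2n\ell))^{n-1}\ge\ell$ candidates, at mutual distance at least $2\ell$. Only the preceding $\ell-1$ vectors can be at distance less than $\ell$ from a candidate, and each excludes at most one. So a candidate survives.

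Multiply all counts by $b=\lfloor\tau/t\rfloor\ge\tau/(2t)$, and add $\tau-bt$ records to category 1. The resulting inputs have distinct secrets, and their open $h$-balls of radii $b\ell_j/2$ are disjoint. By (1) and Markov's inequality,
$$t+1-L\le\sum_{j=0}^t\frac{2\tau\Delta}{b\ell_j}=O_d\big(\Delta\,t^{1+1/n}\big).$$
We have $t\le2L$ and $1-L/(t+1)\ge(1-L/s)/2$. Thus $\Delta=\Omega_d((1-L/s)L^{-1/n})$.

Finally, $s-L=\Phi(F)\ge\tau F/\delta(L)$, so $F\le2(1-L/s)L^{-1/n}$. This completes the proof of Thm. 1. ∎

## Appendix D. Proofs of Corollary 1 and Prop. 2

*Proof of Corollary 1.* Write $\psi=\psi(L)$. We first show that
$$\psi\,\delta(L)\le F\le\psi\,\delta(L)/\delta(1/\psi).$$
The left inequality follows from $\rho(x)\ge x\delta(L)$. For $x\ge\psi$, we have $1+(L-1)x\ge L\psi$, so Property 1(ii) gives $\rho(x)\le x\delta(L)/\delta(1/\psi)$. For $x<\psi$, we have $\rho(x)\le\rho(\psi)$. Thus $u=\psi\delta(L)/\delta(1/\psi)$ satisfies $\min\{1,u/\rho(x)\}\ge\min\{1,\psi/x\}$ for all $x$, which proves the right inequality.

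Let $\varphi(u)=\int_0^1(1-u/x)_+\,\mathrm dx=1-u+u\log u$. It decreases strictly from $1$ to $0$ on $[0,1]$. Comparing the integral with the sum that defines $\psi$ gives
$$\tau\varphi(\psi(L))\le L-1\le\tau\varphi(\psi(L))+1.\tag{7}$$
In (a), it follows that $\psi\to u_\lambda>0$ and $\delta(1/\psi)\to1$. In (b), it follows that $\psi\ge u_{1/2}$, while $F\le\delta(L)$. Now apply Thm. 1 and Property 1(i). ∎

*Proof of Prop. 2.* On slice $j\ge1$, release $e_1$ with probability $\min\{1,\psi(L)\tau/j\}$. In all other cases, release the input. The distortion is at most $\psi(L)$, and
$$V_{\mathcal M}\le1+\sum_{j=1}^\tau(1-\psi(L)\tau/j)_+=L.$$

For the converse, put $u=\psi(L+1)$. There are $\lceil\tau(1-u)\rceil\le n$ indices $j>u\tau$, so they can be assigned distinct categories. Lemma 3 and (1) give
$$\sum_{j>u\tau}\Big(1-\frac{\tau\Delta^*(L)}j\Big)\le L=\sum_{j>u\tau}\Big(1-\frac{\tau u}j\Big).$$
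Hence $\Delta^*(L)\ge u$. ∎

*Sharpness of the error term.* Take $\tau\ge d^2$ and $L=\sqrt d$. Lemma 3, applied to the last $n$ slices, gives $\Delta^*(L)\ge(1-n/\tau)(1-L/n)=1-O(d^{-1/2})$. In contrast, $F\le\delta(\sqrt d)=1-\Omega(\varepsilon_d)$.

## Appendix E. Proof of Thm. 2

Normalize $n$-dimensional volume so that $\Sigma_d$ has volume $1$. The total variation unit ball is the difference body $B=\Sigma_d-\Sigma_d$. Its volume is $b=\binom{2n}n$, by the equality case of the Rogers–Shephard inequality [13].

*Upper bound.* Let $Y$ be the input plus uniform noise on $rB$. The mean distortion is $nr/(n+1)$. The envelope mass is at most
$$\frac{\operatorname{vol}(\Sigma_d+rB)}{br^n}=\frac{1+O_d(r)}{br^n}.$$
Replacing $Y$ by $Y_+/\|Y_+\|_1$ does not increase $\sum_i(Y_i-\theta_i)_+$, since $\|Y_+\|_1\ge1$. Round by Lemma 1, and take a suitable $r=(1+o(1))(bL)^{-1/n}$.

*Lower bound.* We construct a net of $\Sigma_d$ whose points have distinct secrets. Let $T=\lfloor\tau^{1/n}\rfloor$. For $0\le j\le\tau$, let $a_3,\dots,a_d$ be the base-$T$ digits of $j\bmod T^{n-1}$. Put $\tau-j$ records in category 1, $\lfloor a_i\tau/T\rfloor$ in each category $i\ge3$, and the rest in category 2. Discard $j$ if that last count is negative.

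Given $x\in\Sigma_d$, move it by $O(1/T)$ so that $x_2\ge1/T$. Choose
$$j\in\big(\tau(1-x_1)-T^{n-1},\ \tau(1-x_1)\big]$$
with digits $a_i=\lfloor Tx_i\rfloor$. Its count in category 2 is at least $\tau x_2-T^{n-1}\ge0$, so this point is in the net. It lies within $\eta=O_d(\tau^{-1/n})$ of $x$.

Let $X$ be uniform on $\Sigma_d$. Feed a nearest net point to a mechanism with $V_{\mathcal M}\le L$ and distortion $\Delta$, and call the output $Y$. The channel from $X$ to $Y$ has envelope mass at most $L$, because the net has distinct secrets. For $r=(bL)^{-1/n}$,
$$r-\Delta-\eta\le\mathbb E\big(r-D_{\rm TV}(X,Y)\big)_+\le L\int_0^rbt^n\,\mathrm dt=\frac r{n+1}.$$
Since $L=o(\tau)$, we have $\eta=o(r)$. ∎

## Appendix F. Proof of Prop. 3

(a) By the RR part of [1, Thm. 4], $V_{\rm RR}=(1+sr)/(1+r)$ and $\Delta_{\rm RR}=(1-1/d)/(1+r)$ for a parameter $r\ge0$. Eliminating $r$ gives the formula.

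On input $e_2$, QM outputs a point $Y$ that is uniform on some slice. By symmetry among categories $2,\dots,d$, we have $\mathbb EY_2\le1/n$. Since $D_{\rm TV}(e_2,Y)=1-Y_2$, the bound on $\Delta_{\rm QM}$ follows.

For $d\ge3$ and $L\le s/2$, both distortions lie in $[1/3,1]$. Now apply Corollary 1(b).

(b) If $L>W$, use Prop. 1(a) with $m=d$ and $D=\delta(L/W)$, followed by Lemma 1. Otherwise, use a constant output. The envelope mass is at most $L$, and the distortion is at most $\gamma\delta(L)/\delta(W)$.

For the converse, take $X$ from Prop. 1(b) with $m=d$ and $D=\delta(d^{20}L)$, and round it to $\theta\in\mathbf\Theta$. By (3) with $j=\tau$ and $N=L$, every $y$ satisfies
$$\mathbb P\big(D_{\rm TV}(\theta,y)<\zeta\delta(L)\big)\le1/(dL).$$
So a mechanism with envelope mass at most $L$ comes that close to $\theta$ with probability at most $1/d$. Its distortion is at least $(1-1/d)\zeta\delta(L)$. ∎
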